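# TREE-SPARSE KKT SYSTEMS BY ONE ORTHOGONAL TRANSFORMATION PER EDGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinbach showed that the KKT systems of regular tree-sparse convex programs can be solved with effort linear in the tree size, provided that the node dimensions and the number of global constraints are bounded. We give a short proof that treats his three formulations at once. It applies one small QR factorization per edge, in a fixed order, and needs no constraint projections, implied constraints, or rank decisions. Operations are counted in exact arithmetic. We also reprove his comparison of the three formulations, except for one claim of uniform convexity. That claim is shown to fail in general, and to hold pointwise or for bounded Hessians.

*Mathematics Subject Classification.* 90C15, 90C06, 90C25, 65F50, 15A23.

*Key words and phrases.* Convex program, tree, KKT system, QR factorization, linear complexity.

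## 0. Introduction

This paper gives a simpler proof of the main result of Steinbach [12]: under his regularity conditions, the KKT systems of tree-sparse convex programs admit a direct solution with linear complexity in the tree size. The result covers outgoing control, incoming control, and implicit dynamics, each with local and global constraints. It is announced in the abstract of [12] and developed in §4 there, without a theorem number. We state it as Theorem 2.

The difficulty is that a leaf may be unable to satisfy its constraints with its own variables. Its diagonal KKT block is then singular and cannot serve as a pivot. For incoming control, Steinbach resolves this by three successive projections, passes implied constraints to the predecessor, proves a rank lemma for them, and finishes with the recursion of [10]. Outgoing control is treated by analogy, and implicit dynamics in [11].

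We use the block *column* of the leaf instead. It has full rank because the matrix is nonsingular, and it has only two nonzero blocks. One orthogonal transformation of two block rows therefore removes the leaf. The predecessor's row may be long, but it is merely multiplied from the left, so we store the multiplier. The whole elimination step is formula (7).

The closest earlier result on general matrices is that of Fomin et al. [4], which gives the same complexity through a special pivoting scheme. Storing fill-in implicitly is a known device in structured QR factorizations [1, 8]. What we offer is the short argument, which relies on no result from these papers.

The paper proceeds as follows. Section 1 fixes notation, and Section 2 defines the problem classes and their regularity conditions. Section 3 reproves the comparison in [12, Theorems 1–6], with one necessary correction. The main theorem is proved in Section 4, independently of Section 3. Section 5 discusses other approaches, and Section 6 concludes.

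## 1. Preliminaries

Matrices and vectors may be empty. We write $M^*$ for the transpose, $\mathcal N(M)$ for the null space, and $M|\mathcal L$ for the restriction to a subspace. A matrix is *onto* if it has full row rank. Since $\operatorname{rank}\binom{M}{M'}=\operatorname{rank}M+\operatorname{rank}(M'|\mathcal N(M))$, we have

$$\begin{pmatrix}M\\ M'\end{pmatrix}\text{ is onto}\iff M\text{ and }M'|\mathcal N(M)\text{ are onto}.\tag{1}$$

**1.1. Convex Programs.** We consider the convex program (CP)

$$\min_y\ \varphi(y)\quad\text{s.t.}\quad Ay+a=0,\quad By\in[r_l,r_u],\quad y\in[b_l,b_u],\tag{2}$$

with a convex objective $\varphi\in C^2(\mathbb R^n)$ and feasible set $\mathcal F$. The limits of ranges and bounds may be infinite. Let $C$ consist of those rows of $B$ and $I$ that have at least one finite limit.

**1.2. Trees.** The nodes $V=\{0,\dots,N\}$ are numbered so that $0$ is the root and every $j>0$ has a predecessor $i\equiv\pi(j)<j$. The set of successors is $S(j)$, and $k\sim j$ means that $k$ and $j$ are adjacent. Where convenient, the root has a fictitious predecessor $-1$ with empty variables and $S(-1)=\{0\}$.

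**1.3. Interior Methods.** At an iterate $y$, an interior method solves a system with the KKT matrix

$$\Omega(A):=\begin{pmatrix}H&A^*\\ A&0\end{pmatrix},\qquad H:=\nabla^2\varphi(y)+C^*\Theta C,\tag{3}$$

where $\Theta$ is a positive diagonal matrix. This is system (38) of [12]. The following fact is classical.

**Lemma 1.** *If $M$ is onto and $\nabla^2\varphi(y)$ is positive definite on $\mathcal N(C)\cap\mathcal N(M)$, then $\Omega(M)$ is nonsingular.*

*Proof.* Let $Hv+M^*\lambda=0$ and $Mv=0$. Then $v^*Hv=0$. Both summands of $H$ are positive semidefinite, so $Cv=0$ and $v^*\nabla^2\varphi(y)v=0$. Hence $v=0$, and $M^*\lambda=0$ gives $\lambda=0$. □

## 2. Problem Classes

The classes and conditions below are those of [12, §2]. Each node has variables $y_j$, possibly with bounds. The equality constraints consist of local constraints with matrix $F^l$, dynamics with matrix $G$, and $m$ global constraints $\sum_j(F_jy_j+e_j)=0$ with matrix $F$. We set

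$$A_0:=\begin{pmatrix}F^l\\ G\end{pmatrix},\qquad A=\begin{pmatrix}A_0\\ F\end{pmatrix},\qquad\mathcal N^*:=\mathcal N(C)\cap\mathcal N(A_0).$$

Constraints and conditions with a node index are imposed in all nodes. The first two classes are called *explicit*.

**2.1. Outgoing Control.** Here $y_j=(x_j,u_j)$ consists of a state and a control. The objective is $\sum_j\varphi_j(x_j,u_j)$, and each range constraint involves one pair $(x_j,u_j)$. The dynamics and the state, control, and mixed constraints are

$$x_j=G_jx_i+E_ju_i+h_j,$$
$$F_j^xx_j+e_j^x=0,\qquad D_j^uu_j+e_j^u=0,\qquad F_j^cx_j+D_j^cu_j+e_j^c=0.$$

The root has no state constraints, mixed constraints, or state bounds.

*Regularity assumptions.*

- (A1.1), (A1.2): $F_j^x$ and $D_j^u$ are onto.
- (A1.3): $(F_j^c\ \ D_j^c)$ restricted to $\mathcal N(F_j^x)\times\mathcal N(D_j^u)$ is onto.
- (A1.4): $G|\mathcal N(F^l)$ is onto.
- (A1.5): $F|\mathcal N(A_0)$ is onto.
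- (A2): For some $\epsilon>0$ and all $y\in\mathcal F$, $\nabla^2\varphi(y)\ge\epsilon I$ on $\mathcal N^*$.

**2.2. Incoming Control.** Here $y_j=(u_j,x_j)$. The objective is $\sum_j[\varphi_{ij}(x_i,u_j)+\varphi_j(x_j)]$, and each range constraint involves one pair $(x_i,u_j)$ or one state $x_j$. The equations are

$$x_j=G_jx_i+E_ju_j+h_j,$$
$$F_j^xx_j+e_j^x=0,\qquad D_j^uu_j+e_j^u=0,\qquad F_{ij}^cx_i+D_j^cu_j+e_j^c=0.$$

*Regularity assumptions.* These are as in §2.1, except for the following.

- (A1.3): For each $i\in V\cup\{-1\}$, the map $(x_i,(u_j)_{j\in S(i)})\mapsto(F_{ij}^cx_i+D_j^cu_j)_{j\in S(i)}$, restricted to $\mathcal N(F_i^x)\times\prod_{j\in S(i)}\mathcal N(D_j^u)$, is onto.

**2.3. Implicit Dynamics.** The objective is $\sum_j\varphi_j(y_j)$. Each range constraint involves one $y_j$, so that $C=\operatorname{Diag}(C_j)$. The equations are

$$P_jy_j=G_jy_i+h_j,\qquad F_j^yy_j+e_j^y=0.$$

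*Regularity assumptions.*

- (A1.1$_{\rm impl}$), (A1.2$_{\rm impl}$): $F_j^y$ and $P_j|\mathcal N(F_j^y)$ are onto.
- (A1.3$_{\rm impl}$): $F|\mathcal N(A_0)$ is onto.
- (A2$_{\rm impl}$): For some $\epsilon_j>0$ and all $y\in\mathcal F$, $\nabla^2\varphi_j(y_j)\ge\epsilon_jI$ on
$$\mathcal N_j:=\mathcal N(C_j)\cap\mathcal N(F_j^y)\cap\bigcap_{k\in S(j)}\mathcal N(G_k).$$

**2.4. Common Properties.** A CP is *regular* if it satisfies the assumptions of its class. The strict feasibility condition (A0) of [12] is not needed here.

**Lemma 2.**

(a) *In the explicit classes, (A1.1)–(A1.4) hold if and only if $A_0$ is onto.*

(b) *Conditions (A1.1$_{\rm impl}$), (A1.2$_{\rm impl}$) hold if and only if every $Z_j:=\binom{F_j^y}{P_j}$ is onto. In that case $A_0$ is onto.*

(c) *In a regular CP, $A_0$ and $A$ are onto, and $\nabla^2\varphi(y)$ is positive definite on $\mathcal N^*$ for all $y\in\mathcal F$.*

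*Proof.* (a) The matrix $F^l$ is block diagonal with respect to the groups $(x_j,u_j)$ for outgoing control, and $(x_i,(u_j)_{j\in S(i)})$ for incoming control. By (1), conditions (A1.1)–(A1.3) say that all its diagonal blocks are onto. Now apply (1) to $F^l$ and $G$.

(b) The equivalence is (1). Ordered by nodes, $A_0$ is block triangular with diagonal blocks $Z_j$, up to the signs of rows.

(c) The rank statements follow from (a), (b), and (1). Definiteness needs proof only in the implicit class. Let $v\in\mathcal N^*$ with $v^*\nabla^2\varphi(y)v=0$. By convexity, every term $v_j^*\nabla^2\varphi_j(y_j)v_j$ vanishes. If $v_k=0$ for all $k\in S(j)$, then $G_kv_j=P_kv_k=0$, so $v_j\in\mathcal N_j$ and hence $v_j=0$. Induction from the leaves gives $v=0$. □

## 3. Comparison

A *reformulation* of a CP is a second CP obtained by an affine change of variables with two properties. It maps the solutions of the dynamics and local equations bijectively onto their counterparts, and its linear part does the same for $\mathcal N(A_0)$. On these sets, it carries the objective, the inequalities, and the global constraints into their counterparts.

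Feasible points and minimizers of the two programs then correspond. Conditions (A1.5) and (A2) concern only restrictions to $\mathcal N(A_0)$, so each holds for both programs or for neither. The same is true of pointwise definiteness on $\mathcal N^*$.

**Theorem 1.**

(a) *Every CP in one explicit class has a reformulation in the other. It preserves the group of conditions (A1.1)–(A1.4), as well as (A1.5) and (A2).*

(b) *Every explicit CP has an implicit reformulation. The latter satisfies (A1.1$_{\rm impl}$), (A1.2$_{\rm impl}$) if and only if there are no state constraints and all $D_j^u$ and $D_j^c|\mathcal N(D_j^u)$ are onto. In that case (A1.4) holds. Condition (A1.3$_{\rm impl}$) is always equivalent to (A1.5), but (A2) does not imply (A2$_{\rm impl}$).*

(c) *Every implicit CP with (A1.1$_{\rm impl}$), (A1.2$_{\rm impl}$) has reformulations in both explicit classes that satisfy (A1.1)–(A1.4). They satisfy (A1.5) if (A1.3$_{\rm impl}$) holds. Under (A2$_{\rm impl}$), their Hessians are positive definite on $\mathcal N^*$ at every feasible point, and (A2) holds if $\nabla^2\varphi$ is also bounded on $\mathcal F$.*

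*Proof.* The changes of variables are essentially those of [12].

(a) Given incoming control, make $-1$ the root and regard $(u_j)_{j\in S(i)}$ as the outgoing control of $i$. In the new root, mixed constraints count as control constraints. This only permutes the rows and columns of $A_0$.

Given outgoing control, write the program in the enlarged states $(x_j,v_j)$, with $v_j$ in place of $u_j$, and add the dynamics $v_j=u_j$. Each added row contains a variable that occurs in no other row.

In both cases the new $A_0$ is onto exactly if the old one is, so Lemma 2(a) applies.

(b) For outgoing control take $y_j=(x_j,u_j)$ and $P_j=(I\ \ 0)$. By (1) with $M=P_j$, the matrix $Z_j$ is onto exactly if

$$\begin{pmatrix}0\\ D_j^u\\ D_j^c\end{pmatrix}$$

is onto, where there is one zero row per state constraint. By (1) again, this is the stated criterion. For incoming control, first apply (a). The control matrices become block diagonal over siblings, so the criterion is unchanged. Lemma 2(b) and (a) then give (A1.4).

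For the last claim, take a single node with the scalar state $x_0=0$, no control, no inequalities, and $\varphi=0$. Then $\mathcal N^*=\{0\}$ but $\mathcal N_0=\mathbb R$.

(c) Append rows to $Z_j$ to obtain a nonsingular matrix $Y_j$. The solutions of the local constraints are exactly

$$y_j=Y_j^{-1}(-e_j^y,\ x_j,\ u_j),$$

where $x_j=P_jy_j$ and $u_j$ are free. Substitute this, writing bounds as ranges. The result has outgoing control and no local equations. Its matrix $A_0$ is block triangular with diagonal blocks $(-I\ \ 0)$ and is therefore onto. Part (a) gives the incoming form.

The proof of Lemma 2(c) shows that every positive semidefinite block diagonal matrix with blocks $\ge\epsilon_jI$ on $\mathcal N_j$ is positive definite on $\mathcal N^*$. This applies to the closure of $\{\nabla^2\varphi(y):y\in\mathcal F\}$. If that closure is bounded, compactness gives a uniform $\epsilon$. □

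*Remark.* Lemma 3(d) and Theorems 2 and 6 of [12] derive (A2) without boundedness. If $\epsilon$ may depend on $y$, this is the pointwise statement above. With a uniform $\epsilon$ it is false, as the following example shows.

Take two nodes with $y_0=(\alpha,\beta)$ and $y_1=\gamma$. The only constraints are the dynamics $\gamma=\beta$ and the global constraint $\beta=0$. Let $g\in C^2(\mathbb R)$ vanish on $(-\infty,-1]$ and satisfy $g''(s)=\max(1-|s|,0)$. Put $\varphi_1=\gamma^2/2$ and

$$\varphi_0=\Big[\frac{\alpha^2}2-\sum_{t=1}^\infty g(\alpha-t^2)\Big]+\sum_{t=1}^\infty g(\alpha+t\beta-t^2).$$

The sums are locally finite. The bracket is convex because the intervals $(t^2-1,t^2+1)$ are disjoint. The CP is regular, since $\varphi_0(\alpha,0)=\alpha^2/2$ and $\mathcal N_0=\mathbb R\times\{0\}$. At the feasible point $(t^2,0,0)$, the Hessian form of $\varphi$ is $(v_1+tv_2)^2+v_3^2$. It equals $1$ on $v=(-t,1,1)\in\mathcal N^*$, whereas $\|v\|^2=t^2+2$. Thus no uniform $\epsilon$ exists. The main theorem needs only the pointwise statement.

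## 4. KKT Solution

Let $d\ge1$ bound, in each node, the total number of variables, dynamic equations, local equations, and range constraints. We count exact arithmetic operations, including square roots, and regard the Hessian blocks as given.

**Theorem 2 (Main theorem).** *Consider a regular CP in any of the three classes, a point $y\in\mathcal F$, and a positive diagonal matrix $\Theta$. Then the KKT matrix (3) is nonsingular. It has a direct factorization that takes $O(|V|\,d\,(d+m)^2)$ operations and $O(|V|\,d\,(d+m))$ storage. Each right-hand side then takes $O(|V|\,d\,(d+m))$ operations. The constants are absolute, and in particular independent of the depth and branching of the tree.*

**4.1. Elimination of a Leaf.** A *tree matrix* is a block matrix $K=(K_{jk})_{j,k\in V}$ with square diagonal blocks, such that $K_{jk}=0$ unless $j=k$ or $j\sim k$.

**Lemma 3.** *A nonsingular tree matrix with diagonal blocks of order at most $d$ can be factored with $O(|V|d^3)$ operations and $O(|V|d^2)$ storage. Each system $Kz=b$ is then solved with $O(|V|d^2)$ operations.*

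*Proof.* We remove the nodes in the order $j=N,\dots,1$. While the nodes $0,\dots,j$ remain, we maintain a nonsingular square system in $z_0,\dots,z_j$ of the form

$$M_kz_k+T_ks_k^j=b_k\quad(k=0,\dots,j),\tag{4}$$

where $M_k,T_k$ are square and $s_k^j$ abbreviates the contribution of the remaining neighbors,

$$s_k^j:=\sum_{l\sim k,\ l\le j}K_{kl}z_l.\tag{5}$$

For $j=N$ this is the given system, with $M_k=K_{kk}$ and $T_k=I$.

Let $j>0$ and $i=\pi(j)$. The only remaining neighbor of $j$ is $i$. Hence $s_j^j=K_{ji}z_i$ and $s_i^j=K_{ij}z_j+s_i^{j-1}$, while $s_k^j=s_k^{j-1}$ for all other $k<j$. Thus $z_j$ occurs only in equations $j$ and $i$, which read

$$\begin{pmatrix}M_j&T_jK_{ji}&0\\ T_iK_{ij}&M_i&T_i\end{pmatrix}\begin{pmatrix}z_j\\ z_i\\ s_i^{j-1}\end{pmatrix}=\begin{pmatrix}b_j\\ b_i\end{pmatrix}.\tag{6}$$

The first block column contains all coefficients of $z_j$ in a nonsingular system, so it has full column rank. Its QR factorization gives an orthogonal $Q_j$ and a nonsingular triangular $R_j$. Define the other blocks on the right by

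$$Q_j^*\left(\begin{array}{ccc|c}M_j&T_jK_{ji}&0&b_j\\ T_iK_{ij}&M_i&T_i&b_i\end{array}\right)=\left(\begin{array}{ccc|c}R_j&U_j&W_j&c_j\\ 0&M_i'&T_i'&b_i'\end{array}\right).\tag{7}$$

Set the upper row aside and replace $(M_i,T_i,b_i)$ by $(M_i',T_i',b_i')$. The remaining equations have the form (4) with $j-1$ in place of $j$. Their matrix is nonsingular, because it and $R_j$ are the diagonal blocks of a nonsingular block triangular matrix. This completes the step.

At the end only $M_0z_0=b_0$ remains, which we solve by a last QR factorization. Put $s_0:=0$ and compute, for $j=1,\dots,N$ and $i=\pi(j)$,

$$z_j:=R_j^{-1}(c_j-U_jz_i-W_js_i),\qquad s_i\leftarrow s_i+K_{ij}z_j,\qquad s_j:=K_{ji}z_i.\tag{8}$$

By (5), the updates ensure that $s_k=s_k^{j-1}$ for all $k<j$ when step $j$ begins. So (8) solves the rows that were set aside.

The factors $Q_j,R_j,U_j,W_j$ and $M_0$ do not depend on $b$. Each node requires $O(d^3)$ operations and $O(d^2)$ storage for them, and $O(d^2)$ operations for the last column of (7) and for (8). □

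*Remark.* This is a QR factorization of $K$ with the nodes in descending order. The orthogonal factor is the product of the $Q_j$ and the root transformation. Row $j$ of the triangular factor consists of $R_j$, $U_j$, and the blocks $W_jK_{il}$ with $l\sim i$, $l<j$. The latter are never formed, which is why the branching does not enter the cost.

**4.2. Proof of Theorem 2.** By Lemmas 1 and 2(c), both $\Omega(A_0)$ and $\Omega(A)$ are nonsingular.

Let $z_j$ consist of the primal unknowns of node $j$ and the multipliers of its dynamics and local equations. In all three classes, each objective term and each non-global constraint of node $j$ involves only $y_j$ and $y_{\pi(j)}$. Ordered by the $z_j$, the matrix $\Omega(A_0)$ is therefore a tree matrix $K$ with diagonal blocks of order at most $d$. It is assembled with $O(|V|d^3)$ operations, and Lemma 3 applies.

Global constraints are handled by a Schur complement, as in [12]. Let $\hat F$ be $F$ with zero columns added for the multipliers in $z$. Put $X:=K^{-1}\hat F^*$ and $\Sigma:=\hat FX$. Up to a symmetric permutation,

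$$\Omega(A)=\begin{pmatrix}K&\hat F^*\\ \hat F&0\end{pmatrix}=\begin{pmatrix}K&0\\ \hat F&I\end{pmatrix}\begin{pmatrix}I&X\\ 0&-\Sigma\end{pmatrix}.\tag{9}$$

Hence $\Sigma$ is nonsingular, and the solution $(z,\mu)$ for a right-hand side $(b,q)$ is

$$w=K^{-1}b,\qquad\mu=\Sigma^{-1}(\hat Fw-q),\qquad z=w-X\mu.$$

Computing $X$ takes $O(|V|d^2m)$ operations, forming $\Sigma$ takes $O(|V|dm^2)$, and factoring it takes $O(m^3)$. The storage and the cost of one solve are $O(|V|d^2+|V|dm+m^2)$. Since $F$ is onto, $m\le|V|d$, and the stated bounds follow. □

**4.3. Weaker Assumptions.** Feasibility of $y$ and regularity served only to make $\Omega(A_0)$ and $\Omega(A)$ nonsingular. The first of these requirements can be dropped by passing partial sums through the tree, a device used for a different purpose in [12, §6.1].

**Corollary.** *For data with the structure of any of the three classes, convex or not, a system with nonsingular KKT matrix (3) can be solved with $O(|V|(d+m)^3)$ operations.*

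*Proof.* Let $\hat F_j$ be the block of $\hat F$ that multiplies $z_j$. Give node $j$ further unknowns $\mu_j,\sigma_j\in\mathbb R^m$ and the equations

$$(Kz)_j+\hat F_j^*\mu_j=b_j,\qquad\sigma_j=\hat F_jz_j+\sum_{k\in S(j)}\sigma_k,\qquad\mu_j=\mu_{\pi(j)}.$$

In the root, replace the last equation by $\sigma_0=q$. The equations force all $\mu_j$ to agree and determine the $\sigma_j$ from $z$, with $\sigma_0=\hat Fz$. So their solutions correspond bijectively to those of the KKT system. Their matrix is thus a nonsingular tree matrix with diagonal blocks of order at most $d+2m$, and Lemma 3 applies. □

## 5. Other Approaches

**5.1. Recursions with Value Functions.** In [12], a node passes a quadratic function and a data-dependent number of implied constraints to its predecessor. Vanroye, De Schutter, and Decré [13] give a recursion of this kind on chains. They assume only independent constraints and a positive definite reduced Hessian, and use a rank-revealing decomposition in each stage. Khoshfetrat Pakazad, Hansson, and Andersen [7] pass messages on clique trees, under rank conditions that they enforce by preprocessing the constraints.

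Sousa-Pinto [9] obtains linear work and logarithmic parallel depth on arbitrary trees, for linear-quadratic problems with positive definite control costs and only dynamics as equality constraints.

In Lemma 3 the data passed on are two square matrices of fixed size and a vector. No rank has to be determined, and the only invariant is nonsingularity.

**5.2. General Sparse Elimination.** Druinsky and Toledo [3] factor scalar tree matrices in linear time by a pivoting rule that locally reorders columns. Fomin et al. [4, Theorem 1.2] perform Gaussian elimination on an $n\times n$ matrix with $O(k^2n)$ operations, given a tree-partition decomposition of width $k$ of its bipartite graph. This contains the complexity bound of Lemma 3 and also covers singular matrices. Their proof constructs a strong ordering and analyzes elimination with pivots guided by it. Fürer, Hoppen, and Trevisan [5] solve linear systems within the same bound given a tree decomposition of width $k$.

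For nonsingular tree matrices, Lemma 3 needs neither a pivot rule nor an analysis of fill-in. Any order that removes successors before their predecessor works.

**5.3. Structured QR Factorizations.** QR methods with implicitly represented factors are standard for quasiseparable matrices; see Dewilde and van der Veen [1]. For almost banded matrices, Olver and Townsend [8] store fill-in as combinations of the original dense rows and use running sums in the back substitution. Our $T_k$ and $s_k$ apply this idea to trees. Govindarajan, Chandrasekaran, and Dewilde [6] develop quasiseparable representations on trees, which are efficient when the node degrees are small.

**5.4. Discussion.** Our factorization does not exploit symmetry or the structure inside a node. Steinbach's algorithms exploit both and may well have smaller constants. We also make no claim about rounding errors, since orthogonal transformations alone do not guarantee stability when factors are stored implicitly [2].

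## 6. Conclusions

For bounded node dimensions and a bounded number of global constraints, the linear complexity of tree-sparse KKT systems follows from two facts. The KKT matrix is nonsingular, and apart from the global constraints it couples only adjacent nodes. Convexity and the hierarchy of constraints are needed only to verify the first fact. The single step (7) then serves all three problem classes.
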